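# A direct proof of the homeomorphic factorization for spectral moment problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Avventi's parameterization of the matricial Kullback-Leibler moment problem by minimum-phase spectral factors. For a stable, reachable input-to-state filter whose input matrix has full column rank, we write the factorization map explicitly through one linear equation. This gives a short proof that the map is a homeomorphism, indeed a real analytic diffeomorphism. For feasible data and a positive integrable scalar prior, it follows at once that stationary factors are globally optimal. The accompanying theorem on descent methods is false as originally stated. We give a counterexample, and prove convergence when the prior is bounded away from zero and infinitely many search directions satisfy one further condition, which can always be met.

## 1 Introduction

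Moment problems with degree constraint are usually solved through a convex dual problem, which becomes ill conditioned near the boundary of its domain. Avventi [1] proposed to optimize over spectral factors instead. Convexity is lost in this way, and three results are offered in its place.

- The factorization map is a homeomorphism from the dual feasible set onto a set of normalized factors [1, Theorem A.5.5].
- Every stationary point among the unnormalized minimum-phase factors is a global optimum [1, Theorem A.5.2].
- Descent methods with a modified line search converge from every feasible point [1, Theorem A.5.3].

Later work builds on the first result [9, 10, 11], and it is our main subject. Its original proof obtains the factor from a Riccati equation, solved through a symplectic pencil. Uniqueness comes from realization theory. Continuity comes from a dimension count, a properness argument and a global inverse function theorem. Starting from this result, Zhu [9] proved that the map is a diffeomorphism, using Hadamard's theorem and a theorem of Ježek on matrix polynomial equations.

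Here existence, uniqueness and smoothness are all read off one formula. The tools are the invertibility of a coercive operator and the Cholesky factorization. The second result then reduces to the chain rule. Both are proved under the original hypotheses, and no result of [1] is used.

The third result cannot be proved as stated. Zhu [10, Remark 1] observed that global convergence over the factors seems hard to guarantee, and Section 5 shows that it can fail. We prove a corrected version, with a condition on the search directions and a prior bounded away from zero.

## 2 Notation

Integrals are taken over the unit circle $\mathbb T$ with normalized Lebesgue measure. Spaces of constant matrices are real Euclidean spaces, with $\langle X,Y\rangle=\Re\operatorname{tr}XY^*$ and norm $\|\cdot\|$. Gradients and transposes refer to this inner product. A square matrix is *stable* if its eigenvalues lie in the open unit disc.

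Let $\mathcal H^2$ be the Hilbert space of square-integrable $m\times m$ matrix functions on $\mathbb T$ whose Fourier coefficients of negative index vanish, and let $[\,\cdot\,]_+$ be the orthogonal projection onto it. Its elements extend to the open disc as power series. The product of two of them is integrable, and its Fourier series is the product of the two power series.

## 3 The interpolation problem

Let $A\in\mathbb C^{n\times n}$ be stable, let $B\in\mathbb C^{n\times m}$ have full column rank, and let $(A,B)$ be reachable. In place of the filter $G(z)=(zI-A)^{-1}B$ we use the variable $w=1/z$ and

$$
K(w)=zG(z)=(I-wA)^{-1}B=\sum_{j\ge0}A^jBw^j .
$$

The factor $z$ cancels in all quadratic expressions on $\mathbb T$. Note that $K=B+wAK$, that $K$ has full column rank on $\mathbb T$, and that by reachability $XK=0$ implies $X=0$ for constant $X$.

For an integrable Hermitian function $\Phi$ and a Hermitian matrix $\Lambda$, put

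$$
\Gamma(\Phi)=\int K\Phi K^*,\qquad Q_\Lambda=K^*\Lambda K ,
$$

and let $\mathcal L$ be the range of $\Gamma$. Since $\langle\Lambda,\Gamma(\Phi)\rangle=\int\operatorname{tr}Q_\Lambda\Phi$, we have

$$
Q_\Lambda=0\iff\Lambda\perp\mathcal L. \tag{1}
$$

Let $\mathcal Q_+$ be the open convex set of Hermitian $\Lambda$ with $Q_\Lambda>0$ on $\mathbb T$, and put $\mathcal D=\mathcal Q_+\cap\mathcal L$.

The data are a positive integrable scalar prior $\Psi$ and a matrix $\Sigma$. We assume feasibility, that is, $\Sigma=\Gamma(\Phi)$ for some $\Phi>0$. Then $\Sigma>0$ by reachability. Up to an additive constant, the dual function to be minimized is

$$
J(\Lambda)=\langle\Lambda,\Sigma\rangle-\int\Psi\log\det Q_\Lambda .
$$

It is smooth on $\mathcal D$, with

$$
\nabla J(\Lambda)=\Sigma-\Gamma(\Psi Q_\Lambda^{-1}),\qquad
\langle X,\nabla^2J(\Lambda)X\rangle=\int\Psi\,\|Q_\Lambda^{-1/2}Q_XQ_\Lambda^{-1/2}\|^2 .
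$$

By (1) the Hessian is positive definite on $\mathcal L$. A stationary point $\hat\Lambda\in\mathcal D$ is therefore the unique minimizer of $J$, and by convexity it remains so if boundary points of $\mathcal D$ are admitted. The density $\Psi Q_{\hat\Lambda}^{-1}$ then has state-covariance $\Sigma$.

## 4 Parameterizing by spectral factors

Let $\mathcal C$ be the open set of $C\in\mathbb C^{m\times n}$ such that $CB$ is invertible and $Z=A-B(CB)^{-1}CA$ is stable. Let $\mathcal C_+$ be the subset on which $CB$ is upper triangular with positive diagonal. It is open in the real linear space on which $CB$ is upper triangular with real diagonal.

Whenever $CB$ is invertible, $I-wZ=(I-wA)\big(I+wK(CB)^{-1}CA\big)$. Using $\det(I+XY)=\det(I+YX)$ and $CB+wCAK=CK$, we get

$$
\det(CB)\det(I-wZ)=\det(I-wA)\det CK(w).
$$

As $CK(0)=CB$, it follows that

$$
C\in\mathcal C\iff CK(w)\text{ is invertible for all }|w|\le1. \tag{2}
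$$

Let $q(C)$ be the orthogonal projection of $C^*C$ onto $\mathcal L$. By (1), it is the only $\Lambda\in\mathcal L$ such that

$$
(CK)^*(CK)=Q_\Lambda\quad\text{on }\mathbb T. \tag{3}
$$

By (2), the polynomial map $q$ takes $\mathcal C$ into $\mathcal D$.

### 4.1 An explicit factorization

For $\Lambda\in\mathcal Q_+$ consider the Toeplitz operator

$$
T_\Lambda:\mathcal H^2\to\mathcal H^2,\qquad T_\Lambda U=[Q_\Lambda U]_+ .
$$

It is bounded and self-adjoint. Its quadratic form $\int\operatorname{tr}U^*Q_\Lambda U$ is at least $\epsilon\int\|U\|^2$ for some $\epsilon>0$, so it has a bounded inverse.

The equation $T_\Lambda U=I$ is the normal equation of linear prediction, and its use for factorization goes back to Wiener and Masani [7] and Helson and Lowdenslager [5]. Reading the form of the factor from its Fourier coefficients is done for polynomials in [2]. Existence results for factors built on a given filter are in [3, 4], and the relation between Toeplitz operators and Riccati equations is treated in [6]. Our point is that this classical equation inverts $q$ explicitly, so that no topological argument is needed.

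**Theorem 4.1** *For every $\Lambda\in\mathcal Q_+$ there is exactly one $C=H(\Lambda)\in\mathcal C_+$ satisfying (3). It is given by*

$$
U=T_\Lambda^{-1}I,\qquad S^*S=U(0)^{-1},\qquad H(\Lambda)=S\int U^*K^*\Lambda\,(I-wA)^{-1}, \tag{4}
$$

*where $S$ is upper triangular with positive diagonal. The map $H:\mathcal D\to\mathcal C_+$ is a real analytic diffeomorphism with inverse $q$. In particular it is a homeomorphism.*

**Proof.** Write $Q=Q_\Lambda$ and $V=U^*Q$. The equation $T_\Lambda U=I$ says exactly that

$$
V\in\mathcal H^2,\qquad V(0)=I. \tag{5}
$$

*Existence.* Expand $U^*K^*\Lambda=\sum_{j\ge0}M_jw^{-j}$. The integral in (4) equals $D=\sum_{j\ge0}M_jA^j$. For $k\ge0$, the $k$-th Fourier coefficient of $V=(U^*K^*\Lambda)K$ is $\sum_jM_jA^{j+k}B=DA^kB$. Hence (5) gives

$$
V=DK,\qquad DB=I .
$$

The function $VU=U^*QU$ is Hermitian and has no Fourier coefficients of negative index. It is therefore a constant, namely $R=V(0)U(0)=U(0)$. For a vector $x\ne0$ we have $\int QUx=x$, so $Ux$ is not the zero function and $x^*Rx=\int(Ux)^*Q(Ux)>0$. Thus $R>0$, and $S$ is well defined.

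The identity $VU=R$ shows that $V$ is invertible in the open disc. Almost everywhere on $\mathbb T$ it gives $U^{-1}=R^{-1}V$, whence

$$
Q=(U^{-1})^*R\,U^{-1}=V^*R^{-1}V=(SDK)^*(SDK).
$$

The two ends are continuous, so they agree on all of $\mathbb T$, and $DK$ is invertible there too. Thus $C=SD$ satisfies (3) and $CB=S$, and $C\in\mathcal C_+$ by (2).

*Uniqueness.* Let $\tilde C\in\mathcal C_+$ satisfy (3), and put $W=\tilde CK$ and $\tilde S=\tilde CB=W(0)$. By (2), the function $\tilde U=W^{-1}(\tilde S^*)^{-1}$ lies in $\mathcal H^2$. Moreover $\tilde U^*Q=\tilde S^{-1}W$ satisfies (5), so $\tilde U=U$. Evaluation at $0$ gives $\tilde S^*\tilde S=U(0)^{-1}$, so $\tilde S=S$ by uniqueness of the Cholesky factor. Then $\tilde CK=SV=CK$, and $\tilde C=C$.

*Regularity.* Existence gives $q(H(\Lambda))=\Lambda$ on $\mathcal D$, and uniqueness gives $H(q(C))=C$ on $\mathcal C_+$. The operator $T_\Lambda$ is linear in $\Lambda$. Formula (4) thus builds $H$ from inversions, the Cholesky factorization, and bounded real linear and bilinear maps. All of these are real analytic. □

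In [1] the map $H$ is defined through a Riccati equation. It sends $\Lambda$ to an element of $\mathcal C_+$ satisfying (3), so by uniqueness it is the map above. The Appendix verifies this and recovers the Riccati solution from Theorem 4.1.

### 4.2 Stationary points

Given $C\in\mathcal C$, the QR factorization of $CB$ provides a unitary $O$ with $O^*C\in\mathcal C_+$. Since $q(O^*C)=q(C)$,

$$
C=O\,H(q(C)). \tag{6}
$$

So $\Lambda\mapsto OH(\Lambda)$ is a smooth right inverse of $q$ passing through $C$. In particular the differential $q'(C)$ maps onto $\mathcal L$.

In terms of the factor, the objective is

$$
F(C)=J(q(C))=\operatorname{tr}C\Sigma C^*-2\int\Psi\log|\det CK| .
$$

**Theorem 4.2** *Let the data be as in Section 3. Let $C$ be a stationary point of $F$ on $\mathcal C$, or of the restriction of $F$ to $\mathcal C_+$. Then $q(C)$ is the unique minimizer of $J$, and $C$ minimizes $F$ over $\mathcal C$.*

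**Proof.** Take $O$ as in (6), with $O=I$ in the second case. Then $J(\Lambda)=F(OH(\Lambda))$ on $\mathcal D$, and the chain rule gives $\nabla J(q(C))=0$. □

The case of $\mathcal C_+$ was left open in [1]. It can also be deduced from [9, Theorem 8].

## 5 Descent algorithms

### 5.1 Line search

Let $g(C)=\|\nabla J(q(C))\|^2$ be the squared interpolation error. Fix $C_0\in\mathcal C$ and $\gamma,\eta\in(0,1)$. The method of [1, Section A.5.4] is

$$
C_{k+1}=C_k+\alpha_kp_k,\qquad \mathcal B_kp_k=-\nabla F(C_k),
$$

where the symmetric operators $\mathcal B_k$ satisfy

$$
0<\beta_-I\le\mathcal B_k\le\beta_+I. \tag{7}
$$

The step $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that $C_k+\alpha p_k\in\mathcal C$ and

$$
F(C_k+\alpha p_k)\le F(C_k)+\eta\alpha\langle\nabla F(C_k),p_k\rangle,\qquad g(C_k+\alpha p_k)\le g(C_k). \tag{8}
$$

We put $\alpha_k=0$ if there is no such $\alpha$. The iterates then stay in

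$$
\Omega=\{C\in\mathcal C:\ F(C)\le F(C_0),\ g(C)\le g(C_0)\}.
$$

**Lemma 5.1** *If $\Psi$ is bounded away from zero, as every continuous positive prior is, then $\Omega$ is compact.*

**Proof.** Since $\Sigma>0$, we have $F(C)\ge a\|C\|^2-b\log\|C\|-c$ for constants $a,b>0$ and $c$. So $\Omega$ is bounded.

Let $X_j\in\Omega$ tend to $X$, and put $Q_j=(X_jK)^*(X_jK)$. The bound on $g$ bounds

$$
\operatorname{tr}\Gamma(\Psi Q_j^{-1})=\int\operatorname{tr}(Q_j^{-1}\,\Psi K^*K).
$$

As $\Psi K^*K$ is uniformly positive definite, $\int\operatorname{tr}Q_j^{-1}$ is bounded. For a unit vector $x$ we have $\|X_jKx\|^{-2}\le\operatorname{tr}Q_j^{-1}$, so Fatou's lemma gives $\int\|XKx\|^{-2}<\infty$. Being Lipschitz, $XKx$ cannot then vanish anywhere on $\mathbb T$. Hence $q(X)\in\mathcal D$.

By (6), $X_j=O_jH(q(X_j))$. Passing to a convergent subsequence of the $O_j$ gives $X=OH(q(X))\in\mathcal C$. Finally $X\in\Omega$ by continuity. □

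### 5.2 On the choice of directions

Theorem A.5.3 of [1] asserts that (7) alone implies $\nabla F(C_k)\to0$. Its proof relies on the claim that $p_k$ is always a descent direction for $g$ [1, Propositions A.4.1 and A.5.5]. That claim is inferred from the positivity of the eigenvalues of a product of two positive definite matrices. However, the quadratic form of such a product can be indefinite.

To build examples, note that if $v=-\nabla F(C)$ and $\langle v,p\rangle>0$, then the BFGS update of the identity,

$$
\mathcal B=I-\frac{pp^T}{\langle p,p\rangle}+\frac{vv^T}{\langle v,p\rangle}, \tag{9}
$$

is positive definite and satisfies $\mathcal Bp=v$. For fixed $p$, these operators obey (7) as long as $v$ is bounded and $\langle v,p\rangle$ is bounded away from zero.

**Proposition 5.1** *There are feasible data with $\Psi=1$, and operators satisfying (7), for which every line search succeeds and $C_k$ converges to a nonstationary point of $\mathcal C$.*

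**Proof.** Take $m=n=2$, $A=0$, $B=I$ and $\Sigma=\operatorname{diag}(5,3)$. Then $\mathcal C$ consists of the invertible matrices, and $g(C)=\|\Sigma-(C^*C)^{-1}\|^2$. For $E=\operatorname{diag}(1,\tfrac12)$ and $s>0$,

$$
F(sE)=\tfrac{23}{4}s^2-4\log s+\log4,\qquad g(sE)=17+17(1-s^{-2})^2 .
$$

For $1\le s\le2$, the derivative of $F(sE)$ lies between $15/2$ and $21$. By (9) we may therefore use the constant direction $p=-\frac34E$ on this segment.

Let $\gamma=\frac14$, $\eta=\frac13$ and $C_0=2E$. We show by induction that $C_k=(1+t)E$ with $t=4^{-k}$. A trial step $4^{-j}$ with $0\le j<k$ leads to $sE$ with $0<s\le1-2t$. There

$$
s^{-2}-1>2t>1-(1+t)^{-2}>0,
$$

so $g$ increases and the step is rejected. The step $4^{-k}$ leads to $(1+t/4)E$. It decreases $g$, and it passes the first test in (8) because $15/2>21/3$.

Thus $C_k\to E$, whereas $\langle\nabla F(E),E\rangle=15/2$. □

No other rule for choosing feasible steps in $[0,1]$ would save the statement. Take $K=(1,w)^T$, $\Psi=1$ and $\Sigma=I$. Then

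$$
\mathcal C=\{(a,b):|b|<|a|\},\qquad F(a,b)=|a|^2+|b|^2-2\log|a| .
$$

At the points $(a,2)$ with $2<a\le3$, the gradient is bounded and $\partial F/\partial a\ge3$. So (9) allows the constant direction $(-1,0)$. Starting from $(3,2)$, feasible steps in $[0,1]$ never leave this segment. Some restriction on the directions is therefore necessary.

### 5.3 Convergence results

**Theorem 5.1** *Let the data be as in Section 3, with $\Psi$ bounded away from zero, and let (7) hold. Suppose that for some $\theta>0$*

$$
\langle\nabla g(C_k),p_k\rangle\le-\theta\,\|\nabla F(C_k)\|^2\quad\text{for infinitely many }k. \tag{10}
$$

*Then $\nabla F(C_k)\to0$, and $q(C_k)$ converges to the unique minimizer of $J$.*

**Proof.** The iterates lie in the compact set $\Omega$, so $F(C_k)$ decreases to a finite limit. If one cluster point is stationary, this limit is $\min F$ by Theorem 4.2. Every cluster point is then a minimizer, and both claims follow.

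Otherwise $\|\nabla F(C_k)\|$ is bounded away from zero. By (7) and (10), there is $\epsilon>0$ such that both $\langle\nabla F(C_k),p_k\rangle$ and $\langle\nabla g(C_k),p_k\rangle$ are at most $-\epsilon$ for infinitely many $k$.

The $p_k$ are bounded, and $\Omega$ has a compact neighbourhood in $\mathcal C$. Taylor's theorem therefore gives $a\in(0,1]$ and $c>0$ such that, for all $k$ and $0\le\alpha\le a$, the point $C_k+\alpha p_k$ lies in $\mathcal C$ and

$$
h(C_k+\alpha p_k)\le h(C_k)+\alpha\langle\nabla h(C_k),p_k\rangle+c\alpha^2,\qquad h\in\{F,g\}.
$$

At the indices above, every $\alpha\le\bar\alpha=\min\{a,(1-\eta)\epsilon/c\}$ passes (8), so $\alpha_k\ge\gamma\bar\alpha$. Then $F$ drops by at least $\eta\gamma\bar\alpha\epsilon$ infinitely often, a contradiction. □

Condition (10) can always be enforced by an occasional Gauss-Newton step, in the manner of Zangwill's spacer steps [8]. Let $\Pi_C$ be the orthogonal projection onto $\ker q'(C)$, and put

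$$
\mathcal N(C)=q'(C)^T\,\nabla^2J(q(C))\,q'(C)+\Pi_C .
$$

**Corollary 5.1** *Let the data be as in Theorem 5.1. Suppose that $\mathcal B_k=\mathcal N(C_k)$ for infinitely many $k$, and that the remaining $\mathcal B_k$ satisfy (7). Then the conclusions of Theorem 5.1 hold for every $C_0\in\mathcal C$.*

**Proof.** The operator $\mathcal N(C)$ is positive definite, and it is continuous in $C$ because $q'(C)$ is always onto. It therefore satisfies bounds of the form (7) on $\Omega$.

The map $q'^T$ is injective, and its range is orthogonal to that of $\Pi_C$. Hence $\mathcal Np=-\nabla F=-q'^T\nabla J$ implies $\nabla^2J\,q'p=-\nabla J$, and

$$
\langle\nabla g,p\rangle=2\langle\nabla J,\nabla^2J\,q'p\rangle=-2\|\nabla J\|^2 .
$$

Since $\nabla F=q'^T\nabla J$ and $q'$ is bounded on $\Omega$, condition (10) follows. □

## 6 Conclusions

The normalized spectral factor is an explicit function of the solution of one positive definite Toeplitz equation. This yields the homeomorphism theorem of [1], its differentiable version in [9], and the optimality of stationary factors, without matrix pencils, dimension counts or global inverse function theorems.

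The convergence theorem of [1] does not hold for arbitrary uniformly bounded, uniformly positive definite scalings. For priors bounded away from zero it holds, with the same line search, once infinitely many directions satisfy (10).

## Appendix

### The Riccati equation

A *stabilizing solution* of

$$
P=A^*PA-A^*PB(B^*PB)^{-1}B^*PA+\Lambda \tag{11}
$$

is a Hermitian solution for which $B^*PB$ is invertible and $A-B(B^*PB)^{-1}B^*PA$ is stable. In [1] the factor is defined as $L^{-1}B^*P$, where $P$ is such a solution and $B^*PB=LL^*$ with $L$ lower triangular with positive diagonal.

**Proposition A.1** *For $\Lambda\in\mathcal Q_+$, equation (11) has exactly one stabilizing solution. It satisfies $B^*PB>0$ and $L^{-1}B^*P=H(\Lambda)$.*

**Proof.** For Hermitian $Y$, the identity $wAK=K-B$ gives

$$
Q_{Y-A^*YA}=B^*YK+K^*YB-B^*YB .
$$

For $k\ge0$, the $k$-th Fourier coefficient of this Hermitian function is $B^*YA^kB$. By reachability,

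$$
Q_{Y-A^*YA}=0\iff B^*Y=0. \tag{12}
$$

Let $C=H(\Lambda)$ and $S=CB$. Since $A$ is stable, the equation

$$
Y-A^*YA=\Lambda-C^*C \tag{13}
$$

has a unique solution $Y$, which is Hermitian. By (3) and (12), $B^*Y=0$. For $P=Y+C^*C$ we then have $B^*P=S^*C$ and $B^*PB=S^*S$. With these values (11) reduces to (13), and the closed-loop matrix is the stable matrix $A-BS^{-1}CA$. So $P$ is a stabilizing solution.

Conversely, let $P$ be any stabilizing solution. Put $\Delta=B^*PB$, $X=\Delta^{-1}B^*P$ and $Y=P-X^*\Delta X$. Then $XB=I$ and $B^*Y=0$, and (11) reads $Y-A^*YA=\Lambda-X^*\Delta X$. By (12), $Q_\Lambda=(XK)^*\Delta(XK)$. As $XK$ is square, $\Delta>0$.

The matrix $L^*X=L^{-1}B^*P$ thus lies in $\mathcal C_+$ and satisfies (3), so it equals $C$. Hence $X^*\Delta X=C^*C$, the matrix $Y$ solves (13), and $P$ is the solution found above. □

## Bibliography

[1] E. Avventi. *Spectral Moment Problems: Generalizations, Implementation and Tuning*, Paper A. PhD thesis, KTH Royal Institute of Technology, Stockholm, 2011.

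[2] L. Ephremidze, G. Janashia and E. Lagvilava. A simple proof of the matrix-valued Fejér-Riesz theorem. arXiv:0708.2179, 2007.

[3] A. Ferrante, M. Pavon and M. Zorzi. Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint. In *Three Decades of Progress in Control Sciences*, pages 153–167. Springer, 2010.

[4] T. T. Georgiou and A. Lindquist. On a Fejér-Riesz factorization of generalized trigonometric polynomials. arXiv:2005.11920, 2020.

[5] H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.*, 99:165–201, 1958.

[6] V. Ionescu, C. Oară and M. Weiss. *Generalized Riccati Theory and Robust Control: A Popov Function Approach*. Wiley, 1999.

[7] N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I and II. *Acta Math.*, 98:111–150, 1957, and 99:93–137, 1958.

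[8] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[9] B. Zhu. On a parametric spectral estimation problem. arXiv:1712.07970, 2017.

[10] B. Zhu. On the well-posedness of a parametric spectral estimation problem and its numerical solution. arXiv:1802.09330, 2018.

[11] B. Zhu and G. Baggio. On the existence of a solution to a spectral estimation problem à la Byrnes-Georgiou-Lindquist. arXiv:1709.09012, 2017.
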